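# Quenched genealogies of sequential Monte Carlo under unshuffled stratified resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the particle locations of a sequential Monte Carlo (SMC) algorithm reveal about its genealogy when stratified resampling is used without shuffling. We assume strong mixing and non-lattice potentials. Given all locations, draw $p$ independent copies of the ancestor, $m$ generations back, of one uniformly chosen particle. As $m$ and the number of particles $N$ diverge, the probability that their labels lie within $\min(m,N)^\alpha$ of each other converges to $\alpha^{\lambda_p}$ for every $\alpha\in(0,1)$. The exponents do not depend on the model. They solve a recursion of Perron eigenvalue problems, which gives $\lambda_2=1$, $\lambda_3=3/2$ and $\lambda_4=(1+\sqrt7)/2$. It follows that the locations asymptotically determine the ancestral partition of a uniform sample, and that backward simulation returns the true ancestor with a probability that decays more slowly than any power of $N$.

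## 1 Introduction

Convergence of SMC genealogies to the Kingman coalescent was studied in [KJJS20, BJJK21, BJJK23]. Those arguments were corrected and simplified by Koskela, Jenkins, Johansen and Spanò [KJJS24] by *quenching*: given the locations of all particles in all generations, lineages are coalescing random walks. They treat multinomial resampling, and stratified resampling preceded by a uniform shuffle. In both cases a quenched lineage forgets its label within a few generations.

The usual implementation of stratified resampling does not shuffle, and conditional SMC need not do so either [FJLM26]. We ask what the quenched lineages look like in that case. *Given all the locations, how well is an ancestor determined?*

We find that ancestors are only just localised. Two conditionally independent copies of an old ancestor are about $N^U$ labels apart, with $U$ uniform on $[0,1]$. With more copies, a sequence of model-independent exponents appears, and the exponent for four copies is irrational (Theorem 1). One consequence is that the quenched timescale of [KJJS24] collapses onto the merger time itself (Section 3.2). All results assume (A1) and (A2) below.

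Let $\mathcal X$ be a Polish space carrying potentials $g_k$ and Markov kernels $M_k$, $k\ge0$. Time runs forwards throughout. Generation $k\in\{0,\dots,T\}$ is $X_k=(X_k(1),\dots,X_k(N))$, and the law of $X_0$ is arbitrary. Put
$$\bar g_k=\frac1N\sum_{i=1}^Ng_k(X_k(i)),\qquad S_k(b)=\frac1{\bar g_k}\sum_{i\le b}g_k(X_k(i)).$$
Independently for each $j\in[N]=\{1,\dots,N\}$, child $j$ draws a uniform point from the stratum $(j-1,j]$. Its parent $a_k(j)$ is the index $i$ for which this point lies in $(S_k(i-1),S_k(i)]$, and $X_{k+1}(j)\sim M_k(X_k(a_k(j)),\cdot)$. The map $a_k$ is non-decreasing.

We make two assumptions.

**(A1)** There are $\gamma\ge1$ and probability measures $\mu_k$ such that $M_k(x,\cdot)$ has a density $M_k(x,y)$ with respect to $\mu_k$, and $g_k(x),M_k(x,y)\in[1/\gamma,\gamma]$ for all $k,x,y$.

**(A2)** For every compact $\Omega\subset(0,\infty)$, we have $\sup_{k\ge1}\sup_{\omega\in\Omega}|\mu_{k-1}(e^{\mathrm i\omega g_k})|<1$.

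The first is the strong mixing condition of [KJJS24, Proposition 3]. In a time-homogeneous model, the second says that the law of $g$ under $\mu$ is not carried by an arithmetic progression. Fitness may be hereditary, and no stationarity is required.

Given $\mathbf X=(X_0,\dots,X_T)$, the indices $a_k(j)$ are independent over $k$ and $j$, with
$$\mathbb P^{\mathbf X}(a_k(j)=i)\propto\big|(j-1,j]\cap(S_k(i-1),S_k(i)]\big|\,M_k(X_k(i),X_{k+1}(j)).\tag{1}$$
We call conditionally independent draws $a^1,a^2,\dots$ from this law *replicas*, and take $a^1=a$. Following a lineage in a fresh replica is backward simulation [GDW04] for stratified resampling. For a lag $m\le T$, let $L^\nu(j)$ be the label, in replica $\nu$, of the generation-$(T-m)$ ancestor of particle $j$ of generation $T$.

Several ingredients have precedents:

- Ordered genealogies are encoded by monotone maps in the flows of bridges of [BL03]; see also [LS16].
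- Quenched laws are described through the collisions of replicas in [LR04, HW09].
- Foster [Fos71] proved a uniform limit on the logarithmic scale for critical branching with immigration at zero; see also [Pak71]. This suggested our result for two replicas.
- We weight particles by reproductive value, as is standard for Feynman–Kac models [Del04], and use logarithmic test functions in the manner of [YW71].
- Equidistribution of $S_k$ modulo one was exploited for a single resampling step in [FJ23]. Lemma 4 uses an averaged version over several steps.

We have not found the exponents $\lambda_p$, or a limit theorem for these quenched lineages, in the literature.

## 2 A localisation theorem

Set $\lambda_1=0$. Let $q\ge2$, and suppose that $\lambda_i$ and positive vectors $\theta_i=(\theta_{i,1},\dots,\theta_{i,i-1})$ have been defined for $i<q$. For $i,j\in[q-1]$, put
$$Q^{(q)}_{ji}=\begin{cases}\theta_{i,j},&j<i,\\-\tfrac12(\lambda_i+\lambda_{q-i}),&j=i,\\\theta_{q-i,j-i},&j>i.\end{cases}$$
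The off-diagonal entries are positive, so $Q^{(q)}$ has a unique positive eigenvector up to scale. Define $\lambda_q$ and $\theta_q>0$ by
$$Q^{(q)}\theta_q=(\lambda_q-1)\theta_q,\qquad\sum_j\theta_{q,j}=\lambda_q.\tag{2}$$
The column sums of $Q^{(q)}$ are $(\lambda_i+\lambda_{q-i})/2\ge0$, so $\lambda_q\ge1$. Induction and uniqueness give $\theta_{q,j}=\theta_{q,q-j}$, and hence
$$\sum_j\frac jq\,\theta_{q,j}=\sum_j\frac{q-j}q\,\theta_{q,j}=\frac{\lambda_q}2.\tag{3}$$

**Theorem 1.** *Assume (A1) and (A2). Let $m=m_N\le T=T_N$ with $m\to\infty$ as $N\to\infty$. Let $J$ be uniform on $[N]$ and independent of everything else. Then for every $p\ge2$ and $\alpha\in(0,1)$,*
$$\lim_{N\to\infty}\mathbb P\Big(\max_{\nu,\nu'\le p}|L^\nu(J)-L^{\nu'}(J)|\le(m\wedge N)^\alpha\Big)=\alpha^{\lambda_p}.$$

**Remark 1.** We have $\lambda_2=1$, $\theta_2=(1)$, $\lambda_3=3/2$ and $\theta_3=(3/4,3/4)$. Next,
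$$Q^{(4)}=\begin{pmatrix}-3/4&1&3/4\\3/4&-1&3/4\\3/4&1&-3/4\end{pmatrix}$$
has eigenvector $(1,x,1)$ with eigenvalue $x$ when $x^2+x=3/2$. Thus $\lambda_4=(1+\sqrt7)/2$. One more step gives $\lambda_5=5(\sqrt7-1)/4$.

**Remark 2.** The case $p=2$ says that $\log(1+|L^1(J)-L^2(J)|)/\log(m\wedge N)$ is asymptotically uniform on $[0,1]$.

The proof follows families forwards in time, and needs some notation. Constants $c,C>0$ may depend on the model, on $p$ and $\alpha$, and on the implied bound whenever a time span is assumed to be $O(N)$. We take $N$ large and write $\hat x=1+|x|$.

Multiplying $g_k$ by a constant does not change the algorithm. Fix a probability measure $\eta_0$, and rescale the $g_k$ so that $\eta_{k+1}(f)=\eta_k(g_kM_kf)$ defines probability measures. The factors lie in $[1/\gamma,\gamma]$, so both assumptions persist with a larger $\gamma$. Let
$$h_T=1,\qquad h_k=g_kM_kh_{k+1},\qquad\bar h_k=\frac1N\sum_ih_k(X_k(i)).$$
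Since $\eta_k(h_k)=1$ and $h_k(x)/h_k(y)\le\gamma^4$, we have $c\le h_k\le C$. Give particle $i$ of generation $k$ the *mass* $h_k(X_k(i))/\bar h_k$. Each generation has mass $N$, and terminal particles have unit mass.

Let $\mathcal F_k$ be generated by $X_0,\dots,X_k$ and all $a_l^\nu$ with $l<k$ and $\nu\le p$. Write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$ and $\mathcal G_{k+1}=\mathcal F_k\vee\sigma(a_k^1,\dots,a_k^p)$. By (1) and (A1), the following holds.

**(I)** Given $\mathcal F_k$, the tuples $(X_{k+1}(j),a_k^1(j),\dots,a_k^p(j))$ are independent over $j$, and each $(X_{k+1}(j),a_k^\nu(j))$ has the law prescribed by the algorithm. Given $\mathcal G_{k+1}$, the $X_{k+1}(j)$ are independent, with laws bounded below by $c\mu_k$.

A *divider* of replica $\nu$ is a sequence in $\{0,\dots,N\}$ that evolves from some generation onwards by
$$B_{k+1}=\#\{j:a_k^\nu(j)\le B_k\}.$$
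The descendants of an interval of labels, which we call a *family*, form the interval between two dividers. The *position* of a divider is the mass of particles $1,\dots,B_k$. For a pair of dividers, possibly of different replicas, $\Delta_k$ denotes the difference of their positions.

The integer $B_{k+1}$ is $S_k(B_k)$ rounded up or down, and $\mathbb E_kB_{k+1}=S_k(B_k)$. Hence
$$c\hat\Delta_k\le\hat\Delta_{k+1}\le C\hat\Delta_k.\tag{4}$$
There is also a constant $C_0$ such that one divider can overtake another only when $|\Delta_k|\le C_0$, and then only by one label.

Appendix B shows that $\Delta_k$ is nearly a martingale with conditional variance $\sigma_k^2|\Delta_k|(1-|\Delta_k|/N)$, for deterministic numbers $\sigma_k^2\le C$. Lemma 1 measures the discrepancy by a bounded variable $e_k$ attached to the pair.

*Proof of Theorem 1.* There are five parts. Part 1 reduces the claim to the overlap of $p$ families. Part 2 gives an Itô formula for the gaps between their dividers, and Part 3 passes to occupation measures on a logarithmic scale. Part 4 identifies the drifts of the gaps, which is where (2) arises. Part 5 concludes. Until the end of Part 5 we assume $m=O(N)$.

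**Part 1.** Count generations from $T-m$, so that $k$ runs from $0$ to $m$. Put $r=\lceil m^\alpha\rceil$ and $\Lambda=\log m$. Choose $b$ uniformly from $\{0,\dots,N-r\}$, independently of everything else, and include it in $\mathcal F_0$. In each of the $p$ replicas, follow the family of $(b,b+r]$. Let $O_k$ be the mass of the intersection of these $p$ families.

Let $\mathcal R$ be the range of $L^1(J),\dots,L^p(J)$. The number of admissible intervals containing all these labels is $(r-\mathcal R)_+$, unless $L^1(J)$ is within $r$ of an end of $[N]$. That exception has probability $O(r/N)$ by Lemma 2. Therefore
$$\mathbb EO_m/r=\mathbb E(1-\mathcal R/r)_++o(1).\tag{5}$$
Averaging over $b$ also gives $\mathbb EO_0/r\to1$. We will prove that $\mathbb EO_m/r\to\alpha^{\lambda_p}$.

Let $\zeta$ be the first time one of the families is empty, or $m$ if that is smaller. For a process $f$, write
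$$\langle f\rangle=\mathbb E\sum_{k<\zeta}f_k.$$
Sort the positions of the $2p$ dividers, and call the successive gaps $G_1,\dots,G_{2p-1}$. Their drifts are $d_{i,k}=\mathbb E_k[G_{i,k+1}-G_{i,k}]$. We claim that, for every $R\ge1$ and every pair of these dividers,
$$\langle1\rangle\le Cr\Lambda,\qquad\langle\mathbf 1\{\min_iG_i\le R\}\rangle\le Cr\log(2R),\tag{6}$$
$$\mathbb E\hat\Delta_{k\wedge\zeta}\le Cr,\qquad\langle|d_i|\rangle\le Cr,\tag{7}$$
$$\langle e\rangle=o(r\Lambda),\qquad\langle\hat\Delta e\rangle/N=o(r).\tag{8}$$

The first bound in (6) is Lemma 2. For the second, apply Lemma 3 to each time window of length $r$ that begins before $\zeta$. Pairs that are not stuck, in the sense of that lemma, contribute at most $C(\mathbb E\zeta+r)\log(2R)/\log r$. A pair can be stuck before $\zeta$ only if some family contains particle $1$ or $N$. At each time this has probability $O(r/N)$, because $b$ is uniform. Stuck pairs therefore contribute $O(r)$.

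By Lemma 1(a) and the bound on overtaking,
$$\mathbb E_k|\Delta_{k+1}|\le(1+C/N)|\Delta_k|+C\mathbf 1\{|\Delta_k|\le C_0\},$$
$$|d_i|\le C\mathbf 1\{\min_jG_j\le C_0\}+C\hat G_i/N.$$
Gronwall's inequality and (6) give (7).

For (8), take $\varepsilon$, $K$ and $R$ as in Lemma 4, and use $\{k<\zeta\}\subset\{k-K<\zeta\}$. Together with (6) and (7), this gives
$$\langle e\rangle\le C(\varepsilon r\Lambda+r\log(2R)+K),\qquad\langle\hat\Delta e\rangle/N\le C\varepsilon r+C_\varepsilon.$$
Since $\varepsilon$ is arbitrary, (8) follows.

**Part 2.** Put $\ell(x)=\log(1+x)/\Lambda$. Let $x=G_i$, and let $s$ be the sum of a fixed set of gaps that includes $G_i$. Let $F$ be a smooth function of two variables, bounded together with its derivatives up to order three. For $f=\Lambda xF(\ell(x),\ell(s))$, we claim that
$$\mathbb E_k[f_{k+1}-f_k]=\Lambda F\,d_i+\frac{\sigma_k^2}2\Big(\partial_1F+\frac x{\hat s}\,\partial_2F\Big)+\mathrm{err}_k,\qquad\langle|\mathrm{err}|\rangle=o(r\Lambda).\tag{9}$$

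The increment of a gap differs by $O(1)$ from that of the pair of dividers currently bounding it. Hence (4) and the moment bounds of Lemma 1 apply to the increments $\delta x$ and $\delta s$. Let $\bar e$ be the sum of $e+\hat\Delta/N$ over all pairs. By Lemma 1(b),
$$\mathbb E_k(\delta x)^2=\sigma_k^2x+O(\hat x\bar e),\quad\mathbb E_k\delta x\,\delta s=\sigma_k^2x+O(\hat s\bar e),\quad\mathbb E_k(\delta s)^2=\sigma_k^2s+O(\hat s\bar e).$$

On the convex set $\{0\le x\le s\}$, we have $f_x=\Lambda F+O(1)$, $f_s=O(1)$, and
$$\hat xf_{xx}=\partial_1F+O(\hat x^{-1}+\Lambda^{-1}),\quad\hat sf_{xs}=\partial_2F+O(\Lambda^{-1}),\quad\hat s^2f_{ss}=-x\,\partial_2F+O(x/\Lambda).$$
Also $|\partial_x^u\partial_s^vf|\le C\hat x^{1-u}\hat s^{-v}$ when $u+v\in\{2,3\}$.

Expand $f$ to second order, and bound the remainder in three cases:

- On $\{|\delta x|\le\hat x/2,\ |\delta s|\le\hat s/2\}$, the third derivatives give it mean $O(\hat x^{-1/2})$.
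- On $\{|\delta s|>\hat s/2\}$ it is $O(\hat s^2)$, and this event has probability $O(\hat s^{-3})$.
- On the remaining event it is $O(\hat x^2)$, and that event has probability $O(\hat x^{-3})$.

Since $\hat x^{-1/2}\le\bar e$, we obtain $|\mathrm{err}|\le C(\bar e+\Lambda^{-1}+\sum_j|d_j|)$. Now (6)–(8) prove (9).

**Part 3.** Let $z_i=\ell(G_i)$. Define measures on the compact space $[0,\infty]^{2p-1}$ by
$$\pi^N(H)=\frac1{r\Lambda}\Big\langle\frac{\sigma^2}2\mathbf 1\{O>0\}H(z)\Big\rangle,\qquad\beta_i^N(H)=\frac1r\big\langle d_i\mathbf 1\{O>0\}H(z)\big\rangle.$$
Their total variations are bounded by (6) and (7). It suffices to work along a subsequence on which they converge weakly, to a measure $\pi$ and signed measures $\beta_i$. We claim that, for $\pi$-almost every $z$,
$$\text{the }z_i\text{ are positive and distinct},\qquad z_p=\max_iz_i\in[\alpha,1].\tag{10}$$

Taking $R=m^\varepsilon$ in (6) gives $\pi(z_i<\varepsilon)\le C\varepsilon$. This proves positivity.

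To exclude ties, apply (9) with $s=G_i+G_j$ and $F(u,v)=\varphi(v-u)$. Here $\varphi$ is non-decreasing, $|\varphi|\le3\varepsilon$, and $\varphi'=1$ on $[0,2\varepsilon]$. Sum up to time $\zeta$. By (7), the endpoint terms and the terms containing $d_i$ are $O(\varepsilon r\Lambda)$. The bracket in (9) equals $-(1-x/\hat s)\varphi'$. It is never positive, and it is at most $-1/2$ when $0\le z_j-z_i\le\varepsilon$. Thus
$$\limsup_{N\to\infty}\frac1{r\Lambda}\big\langle\sigma^2\mathbf 1\{|z_i-z_j|\le\varepsilon\}\big\rangle\le C\varepsilon.\tag{11}$$

Next, outside a set of $\langle\cdot\rangle$-measure $o(r\Lambda)$, three things hold: $k\ge r$, every gap is at most $km^\varepsilon$, and every family has mass at least $km^{-\varepsilon}$. The first is clear, and the second follows from (7) and Markov's inequality.

For the third, consider a dyadic block of times $[n,2n)$. From the first time in the block at which a family has mass at most $2nm^{-\varepsilon}$, its expected remaining lifetime is at most $Cnm^{-\varepsilon}\Lambda$, by Lemma 2. The total contribution is at most
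$$Cm^{-\varepsilon}\Lambda\sum_{n\text{ dyadic}}n\,\mathbb P(\zeta>n)\le Cm^{-\varepsilon}\Lambda\,\mathbb E\zeta=o(r).$$

When these three conditions hold, each family contains a gap whose coordinate is within $3\varepsilon$ of $\max_iz_i$, and this maximum lies in $[\alpha-2\varepsilon,1+2\varepsilon]$. If no two coordinates are within $3\varepsilon$ of each other, every family contains the largest gap. That gap then has $p$ dividers on each side, so it is $G_p$. Using (11) and letting $\varepsilon\downarrow0$ proves (10).

We record one further observation. We have $O>0$ exactly when $G_p>0$ and the $p$ lowest dividers are the left ones, and then $O=G_p$. No divider overtakes another across a gap larger than $C_0$. So if a function $f$ of the gaps vanishes on $\{z_p\le t\}$ for a fixed $t>0$, then by (4), for large $N$,
$$\mathbf 1\{O_{k+1}>0\}f_{k+1}-\mathbf 1\{O_k>0\}f_k=\mathbf 1\{O_k>0\}(f_{k+1}-f_k).\tag{12}$$

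**Part 4.** Call $t\in(0,1)$ *regular* if $\pi+\sum_i|\beta_i|$ charges no set $\{z_j=t\}$. All but countably many levels are regular. Let $\mathcal H_t$ consist of the subsets of $\{z_p>t\}$ that are measurable with respect to $(z_j\vee t)_j$.

The gaps with $z_j>t$ cut the sorted dividers into *clusters* at level $t$. Define
$$\rho_i(t,z)=\begin{cases}\theta_{q,j}/t,&\text{if gap $i$ is the $j$th gap inside a cluster of $q$ dividers},\\-(\lambda_q+\lambda_{q'})/(2t),&\text{if gap $i$ separates clusters of $q$ and $q'$ dividers}.\end{cases}$$
We will show that
$$\beta_i(A)=\int_A\rho_i(t,z)\,\pi(\mathrm dz)\qquad\text{for all regular $t$ and all }A\in\mathcal H_t.\tag{13}$$

Suppose first that gap $i$ separates clusters of sizes $q$ and $q'$. The difference between their mean positions is
$$G_i+\sum_{j<q}\frac jq\,G_{i-q+j}+\sum_{j<q'}\frac{q'-j}{q'}\,G_{i+j}.$$
When the gaps $i-q$, $i$ and $i+q'$ exceed $C_0$, the two clusters keep their members during the next step. (The indices $0$ and $2p$ are ignored.) The difference is then an average of distances between fixed dividers, and its drift is $O(\sum_{\rm pairs}\hat\Delta e/N)$. By (8),
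$$\beta_i+\sum_{j<q}\frac jq\,\beta_{i-q+j}+\sum_{j<q'}\frac{q'-j}{q'}\,\beta_{i+j}=0\quad\text{on }\{z_{i-q},z_i,z_{i+q'}>0\}.\tag{14}$$
By (3) and (14), formula (13) holds for a separating gap as soon as it holds inside the two adjacent clusters. In particular it holds between two singletons.

It remains to prove (13) inside a cluster of size $q\ge2$. By induction, we may assume it inside and between smaller clusters.

Fix a regular $t_0$ and a set $A\in\mathcal H_{t_0}$ on which $\mathcal C=\{u+1,\dots,u+q-1\}$ is the set of gaps inside a cluster. Note that $p\notin\mathcal C$. Put
$$\bar z=\max_{j\in\mathcal C}z_j,\qquad y_j(t)=\beta_{u+j}(A\cap\{\bar z\le t\}),\quad j\in[q-1].$$
We first show that, as measures on $(0,t_0)$,
$$\pi\big(A\cap\{z_{u+j}=\bar z\in\mathrm dt\}\big)=y_j(t)\,\mathrm dt.\tag{15}$$

Let $\varphi$ be smooth and vanish on $[t_0-\varepsilon,\infty)$. Put $s=\sum_{i\in\mathcal C}G_i$ and $f=\Lambda G_{u+j}\,\varphi(\ell(s))$. Let $\chi=\prod_{i\notin\mathcal C}\chi_i(z_i)$, where each $\chi_i$ is smooth, constant on $[0,t_0]$ and constant near infinity, and where $\chi_p=0$ on $[0,t_0]$.

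By (4), $f$ vanishes before and after a step unless $\hat s\le Cm^{t_0-\varepsilon}$. Likewise $\chi_i(z_i)$ does not change unless $\hat G_i\ge cm^{t_0}$. The first two derivatives of $\chi_i\circ\ell$ at $x$ are $O(\hat x^{-1})$ and $O(\hat x^{-2})$, and $|d_i|\le C$. Lemma 1(a) therefore gives
$$|f|+\Lambda^{-1}\mathbb E_k(\delta f)^2\le C\Lambda m^{t_0-\varepsilon},\qquad|\mathbb E_k\delta\chi|+\mathbb E_k(\delta\chi)^2\le Cm^{-t_0}.$$
It follows that $\mathbb E_k\delta(f\chi)=\chi\,\mathbb E_k\delta f+O(\Lambda m^{-\varepsilon/2})$. Moreover $|f\chi|\le C\Lambda m^{-\varepsilon}\hat G_p$, so by (7) its expectations at times $0$ and $\zeta$ are $o(r)$.

Sum the increments of $\mathbf 1\{O>0\}f\chi$ up to $\zeta$, using (9) and (12), and divide by $r\Lambda$. We have $\ell(s)=\bar z+O(1/\Lambda)$. On the open set where the coordinates are finite, positive and distinct, $G_{u+j}/\hat s$ converges locally uniformly to $\mathbf 1\{z_{u+j}=\bar z\}$. By (10), the limit is
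$$\pi\big(\chi\,\varphi'(\bar z)\mathbf 1\{z_{u+j}=\bar z\}\big)+\beta_{u+j}\big(\chi\,\varphi(\bar z)\big)=0.$$
A monotone class argument replaces $\chi$ by $\mathbf 1_A$. Taking $\varphi(x)=\int_x^\infty\psi$, with $\psi$ smooth and compactly supported in $(0,t_0)$, proves (15). Since $y$ is right-continuous, it also follows that $y\ge0$ on $(0,t_0)$.

Now take regular levels $t<t'<t_0$. The set $A\cap\{t<\bar z\le t'\}$ belongs to $\mathcal H_t$. On it, our cluster has broken into smaller clusters at level $t$, so the induction hypothesis gives
$$y_j(t')-y_j(t)=\int_{A\cap\{t<\bar z\le t'\}}\rho_{u+j}(t,z)\,\pi(\mathrm dz).$$
Apply this to each interval of a partition of $(t,t']$ by regular levels, and let the mesh tend to zero. By (10), the maximum $\bar z$ is attained at a single gap $u+i$, almost everywhere. Just below level $\bar z$ there are then exactly two pieces, of sizes $i$ and $q-i$, so the integrand converges to $Q^{(q)}_{ji}/\bar z$. Bounded convergence and (15) yield
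$$y(t')-y(t)=\int_t^{t'}Q^{(q)}y(x)\,\frac{\mathrm dx}x.$$
By right-continuity this holds for all $0<t<t'<t_0$.

Consequently $y(t)=e^{nQ^{(q)}}y(te^{-n})$ for every $n\ge1$. The matrix $e^{Q^{(q)}}$ has positive entries, so its powers contract the non-negative cone onto the Perron ray. Since $y\ge0$, there is a constant $y_*\ge0$ such that
$$y(t)=y_*\,t^{\lambda_q-1}\theta_q.$$
Summing (15) over $j$, and using (2), (10) and the regularity of $t_0$, gives $\pi(A)=y_*t_0^{\lambda_q}$. Therefore
$$\beta_{u+j}(A)=y_j(t_0-)=\theta_{q,j}\,\pi(A)/t_0.$$
This completes the induction and proves (13).

**Part 5.** Let $F$ be smooth, zero on $[0,\alpha/4]$, equal to $z^{\lambda_p}$ on $[\alpha/2,2]$, and constant on $[3,\infty]$.

Take regular levels $t_1<\dots<t_n$ with $t_1<\alpha/4$, and put $t_{n+1}=\infty$. The function $F(z_p)\mathbf 1\{t_l<z_p\le t_{l+1}\}$ is $\mathcal H_{t_l}$-measurable, so (13) evaluates its $\beta_p$-integral. Refine these levels, with $t_n\uparrow1$. By (10), just below level $z_p$ there are two clusters, each of size $p$. Hence
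$$\beta_p(F(z_p))=-\lambda_p\,\pi\big(F(z_p)/z_p\big)=-\pi(F'(z_p)).$$

Apply (9) and (12) to $\Lambda G_pF(z_p)$. The two main terms cancel in the limit, which leaves
$$\mathbb E[O_mF(\ell(O_m))]=\mathbb E[O_0F(\ell(O_0))]+o(r)=r\alpha^{\lambda_p}+o(r).$$
Here we used that $O_\zeta=O_m=0$ when $\zeta<m$.

The overlap is contained in the first family. By Lemma 2,
$$\mathbb E[O_m;O_m\le m^{1-\varepsilon}]\le Cr\Lambda m^{-\varepsilon},\qquad\mathbb E[O_m;O_m\ge m^{1+\varepsilon}]\le Crm^{-\varepsilon}.$$
So $F(\ell(O_m))$ may be replaced by $F(1)=1$, and $\mathbb EO_m/r\to\alpha^{\lambda_p}$.

By (5), $\mathbb E(1-\mathcal R/\lceil m^\alpha\rceil)_+\to\alpha^{\lambda_p}$ for every $\alpha\in(0,1)$. Since $\log(m\wedge N)\sim\log m$, comparing with slightly smaller and larger values of $\alpha$ proves the theorem when $m=O(N)$.

By passing to subsequences, it remains only to consider $m/N\to\infty$. Fix $\varepsilon>0$ and take $t$ from Lemma 5. With probability at least $1-p\varepsilon$, the generation $T'=T-m+\lceil tN\rceil$ has a single ancestor in generation $T-m$ in each replica. On that event, $L^\nu(J)$ is also the ancestor of a uniform particle of generation $T'$. By (1), replicas restricted to times before $T'$ are replicas of the system stopped at $T'$. Apply the case already proved to that system, and let $\varepsilon\downarrow0$. ∎

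## 3 Results for backward simulation and mergers

This section gives two consequences of Theorem 1. Their proofs are in Appendix A.

### 3.1 Backward simulation

The quenched probability that backward simulation lands near the true ancestor is
$$\Xi_{N,\alpha}=\mathbb P\big(|L^2(J)-L^1(J)|\le(m\wedge N)^\alpha\ \big|\ \mathbf X,J,L^1(J)\big).$$
It remains random in the limit.

**Proposition 1.** *Under the assumptions of Theorem 1, $\Xi_{N,\alpha}$ converges in law to the variable $\Xi_\alpha\in[0,1]$ with moments*
$$\mathbb E\,\Xi_\alpha^n=\alpha^{\lambda_{n+1}},\qquad n\ge1.$$
*In particular $\operatorname{Var}\Xi_\alpha=\alpha^{3/2}-\alpha^2>0$. Moreover, $\mathbb P(L^1(J)=L^2(J))$ tends to zero, and equals $(m\wedge N)^{-o(1)}$.*

For comparison, under multinomial resampling and (A1), every quenched transition probability is at most $\gamma^4/N$. Two replicas of an ancestor then coincide with probability at most $\gamma^4/N$. In this respect the lower-variance scheme gives much less diversity in backward simulation.

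**Remark 3.** We do not determine the exact order of the coincidence probability. We also make no claim about conditional SMC, systematic resampling or lattice potentials.

### 3.2 Mergers and the quenched timescale

Let $J_1,\dots,J_n$ be independent uniform terminal labels. Let $\Pi_m$ be the partition of $[n]$ according to their ancestors $m$ generations back.

**Proposition 2.** *Assume (A1) and (A2). For fixed $n$ and any sequences $1\le m_N\le T_N$,*
$$\max_\xi\mathbb P(\Pi_m=\xi\mid\mathbf X,J_1,\dots,J_n)\to1\quad\text{in probability}.$$
*Unconditionally, for $2\le m\le N$, two of the lineages have merged by lag $m$ with probability between $cm/N$ and $Cm/N$.*

Thus mergers are random on the timescale $N$, but asymptotically all of that randomness is contained in the locations and the sampled labels.

**Remark 4.** For two lineages, the timescale $\tau_N(t)$ of [KJJS24] is the first lag at which the sum of the quenched merger hazards reaches $t$. If $q_m$ is the quenched probability of no merger by lag $m$, this sum lies between $1-q_m$ and $-\log q_m$. Proposition 2 therefore shows that, for every $t\in(0,1)$, the events $\{\tau_N(t)\le m\}$ and $\{\text{the lineages have merged by lag }m\}$ agree with probability tending to one.

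## Appendix A. Proofs for backward simulation and mergers

*Proof of Proposition 1.* The moment $\mathbb E\,\Xi_{N,\alpha}^n$ is the probability that $L^2(J),\dots,L^{n+1}(J)$ all lie within $(m\wedge N)^\alpha$ of $L^1(J)$. This lies between the probabilities that the range of all $n+1$ labels is at most $(m\wedge N)^\alpha$ and at most $2(m\wedge N)^\alpha$. Both tend to $\alpha^{\lambda_{n+1}}$. On $[0,1]$, convergence of moments implies convergence in law.

Letting $\alpha\downarrow0$ in Theorem 1 shows that the coincidence probability vanishes. Given $(\mathbf X,J)$, the labels $L^1(J)$ and $L^2(J)$ are independent and identically distributed. By Cauchy–Schwarz,
$$\mathbb P(|L^1(J)-L^2(J)|\le R)\le(2R+1)\,\mathbb P(L^1(J)=L^2(J)).$$
Taking $R=(m\wedge N)^\alpha$ with $\alpha$ arbitrarily small gives the lower bound. ∎

*Proof of Proposition 2.* Let $\Sigma_k$ be the expected sum of the squared masses, in generation $k$, of the $N$ families founded by single particles of generation $T-m$. The pair merger probability is $\Sigma_T/N^2$. For $m\le N$, Lemma 2 gives $\Sigma_T\le CmN$. By (17) below,
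$$\Sigma_{k+1}\ge(1-C/N)\Sigma_k+cv_kN.$$
Lemma 1(c) then gives $\Sigma_T\ge cmN$ for $2\le m\le N$. This proves the second assertion.

For the first, it suffices to show that two replicas give the same partition with probability tending to one, and it suffices to take $n=2$. The case $m=o(N)$ follows from the upper bound just proved. The case $m/N\to\infty$ follows from Lemma 5. So assume $m\asymp N$, and put $r=\lceil2N^\alpha\rceil$.

In one replica, let $D_k$ and $D_k'$ be the masses of the families of $\{b\}$ and $(b,b+r]\cap[N]$. While both are non-empty, Lemma 1 gives
$$\mathbb E_k[D_{k+1}D_{k+1}']\le(1+C/N)D_kD_k'+C(D_k+D_k')^{1/2}.$$
By Lemma 2, the first family has expected lifetime $O(\log m)$, and $\mathbb E(D_k+D_k')\le Cr$. Gronwall's inequality and Cauchy–Schwarz give
$$\mathbb E[D_TD_T']\le Cr+C(rm\log m)^{1/2}=o(N).$$
Summing over $b$ shows that $\mathbb P(0<|L^2(J_1)-L^2(J_2)|\le r)\to0$.

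Suppose the two lineages have merged in replica 1 but not in replica 2. Then either this last event occurs, or $|L^1(J_i)-L^2(J_i)|>N^\alpha$ for some $i$. By Theorem 1, the probability has upper limit at most $2(1-\alpha)$. Let $\alpha\uparrow1$. ∎

## Appendix B. Technical lemmas

Throughout, (A1) and (A2) hold, and $v_k=\operatorname{Var}_{\mu_k}(h_{k+1})$.

We first define $\sigma_k^2$, using a family that evolves in isolation. A *word* is a finite sequence $w=(x_1,\dots,x_n)$ in $\mathcal X$, possibly empty. Put $Z_k(w)=\sum_ih_k(x_i)$.

Lay consecutive intervals of lengths $g_k(x_i)/\bar g$ on the real line, starting at an offset $u$. Place an independent uniform point in each $(j-1,j]$, $j\in\mathbb Z$. Each point in the $i$th interval produces a letter with law $M_k(x_i,\cdot)$. Let $P_k^{u,\bar g}(w,\cdot)$ be the law of the resulting word.

This law is $1$-periodic in $u$. For words of bounded length and $\bar g\in[c,C]$, it is Lipschitz in $(u,\bar g)$ in total variation, as one sees by using the same uniform points. Under $P_k^{u,1}(w,\cdot)$, the variable $Z_{k+1}$ has mean $Z_k(w)$ and variance between $cv_kZ_k(w)$ and $CZ_k(w)$.

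Let $(W_k)$ be the Markov chain with kernels $P_k=\int_0^1P_k^{u,1}\mathrm du$, started from one letter with law $\eta_0$. The letters of $W_k$ have mean measure $\eta_k$. Define
$$\sigma_k^2=\mathbb E\big(Z_{k+1}(W_{k+1})-Z_k(W_k)\big)^2\in[cv_k,C].$$

**Lemma 1.** *For each pair of dividers there are $\mathcal F_k$-measurable variables $e_k\in[\hat\Delta_k^{-1/2},C]$ with the following properties. Write $\Delta=\Delta_k$, $e=e_k$ and $\delta=\Delta_{k+1}-\Delta_k$.*

*(a) $\mathbb E_k|\delta|^n\le C_n\hat\Delta^{n/2}$ for each $n$, and $|\mathbb E_k\delta|\le C\hat\Delta e/N$.*

*(b) If $\Delta\ge0$, then $\mathbb E_k\delta^2=\sigma_k^2\Delta(1-\Delta/N)+O(\hat\Delta e)$. If a second pair encloses a disjoint interval of labels, then*
$$|\mathbb E_k\delta\delta'|\le C\big(\hat\Delta\hat\Delta'/N+\hat\Delta^{1/2}+\hat\Delta'^{\,1/2}\big).$$

*(c) If $|\Delta|\le N/2$, then $\mathbb E_k\delta^2\ge cv_k|\Delta|$. Moreover $v_{k-1}+v_k\ge c$ for $1\le k<T$.*

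*Proof.* Let the dividers be $B_k\le B_k'$. Put
$$H_j=h_{k+1}(X_{k+1}(j)),\qquad\iota_j=\mathbf 1\{j\le B_{k+1}'\}-\mathbf 1\{j\le B_{k+1}\},\qquad\kappa=\bar h_k/\bar g_k.$$
The definition of $h_k$ gives $\mathbb E_k\bar h_{k+1}=\kappa$ and $\mathbb E_k\sum_j\iota_jH_j=\kappa\Delta$. Hence
$$\delta=\xi/\bar h_{k+1},\qquad\xi=\sum_j(\iota_j-\Delta/N)H_j,\qquad\mathbb E_k\xi=0.$$
By (I), the summands of $\xi$ are conditionally independent. They are bounded, and all but $O(\hat\Delta)$ of them are $O(\Delta/N)$. So $\xi=O(\hat\Delta^{1/2})$ and $\bar h_{k+1}-\kappa=O(N^{-1/2})$ in every conditional $L^n$. This proves the moment bound.

Let $\mathcal S=\{j:S_k(B_k)<j\le S_k(B_k')\}$ and $V(\mathcal S)=\kappa^{-2}\sum_{j\in\mathcal S}\operatorname{Var}(H_j|\mathcal F_k)$. Define
$$e=\frac{|V(\mathcal S)-\sigma_k^2\Delta|}{\hat\Delta}+\Big|\frac{V([N])}N-\sigma_k^2\Big|+\hat\Delta^{-1/2}.\tag{16}$$
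We have $\iota_j=\mathbf 1_{\mathcal S}(j)$ outside two $\mathcal F_k$-measurable indices. Expanding $1/\bar h_{k+1}$ about $1/\kappa$ gives
$$\mathbb E_k\delta=-\frac1N\Big(V(\mathcal S)-\frac\Delta NV([N])\Big)+O(\hat\Delta^{1/2}/N),$$
which completes (a). It also gives
$$\delta=\kappa^{-1}\sum_j\big(\mathbf 1_{\mathcal S}(j)-\Delta/N\big)(H_j-\mathbb E_kH_j)+O(1)$$
in conditional $L^2$. The sum has conditional variance $(1-2\Delta/N)V(\mathcal S)+\Delta^2V([N])/N^2$. Disjoint intervals give disjoint sets $\mathcal S$, so their sums have covariance $O(\hat\Delta\hat\Delta'/N)$. This proves (b).

If $\Delta\le N/2$, then (I) gives $\operatorname{Var}(\xi|\mathcal G_{k+1})\ge cv_k|B_{k+1}'-B_{k+1}|$. The right-hand side has conditional mean at least $cv_k\Delta$.

Finally, (A1) gives $\|h_k-\mu_k(h_{k+1})g_k\|_\infty\le C\sqrt{v_k}$, and (A2) gives $\operatorname{Var}_{\mu_{k-1}}(g_k)\ge c$. Hence $\sqrt{v_{k-1}}\ge c-C\sqrt{v_k}$, which completes (c). ∎

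**Lemma 2.** *Let a family have masses $D_k$, with $D_{k_0}=D>0$. Let $n=O(N)$ and $k_0+n\le T$. Let $\zeta$ be the number of generations in $[k_0,k_0+n)$ in which the family is non-empty. Conditionally on $\mathcal F_{k_0}$, for $k_0\le k\le k_0+n$,*
$$\mathbb ED_k\le CD,\qquad\mathbb ED_k^2\le CD(D+n),\qquad n\,\mathbb P(D_{k_0+n}>0)\le\mathbb E\zeta\le CD\log(2+n/D).$$
*The same bounds hold for $Z_k$ along a chain with kernels $P_k$.*

*Proof.* While $D_k>0$, we have $D_k\ge c$ and $D_{k+1}\le CD_k$. Lemma 1 gives
$$|\mathbb E_k\delta|\le CD_k/N,\qquad cv_kD_k-CD_k^2/N\le\mathbb E_k\delta^2\le CD_k.\tag{17}$$
The word chain satisfies the same inequalities without the terms in $1/N$. The first two bounds follow from Gronwall's inequality.

Let $\psi(x)=x\log(x/D)$. Between $D_k$ and $D_{k+1}$ we have $\psi''\ge c/D_k$. Taylor's formula and (17) give
$$c\sum_kv_k\mathbb P(D_k>0)\le\mathbb E\psi(D_{k_0+n})+\frac CN\sum_k\mathbb E[D_k+|\psi(D_k)|].$$
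With $\Gamma=2+n/D$, we have $|\psi(x)|\le D+x\log\Gamma+x^2/(\Gamma D)$. The right-hand side is therefore at most $CD\log\Gamma$. By Lemma 1(c), the left-hand side is at least $c(\mathbb E\zeta-1)$. ∎

Call two dividers *stuck* if they coincide and either belong to the same replica or lie at $0$ or $N$.

**Lemma 3.** *For any pair of dividers, $R\ge1$ and $2\le n=O(N)$,*
$$\mathbb E_k\#\{l\in[k,(k+n)\wedge T):|\Delta_l|\le R\text{ and the pair is not stuck}\}\le Cn\,\frac{\log(2R)}{\log n}.$$

*Proof.* We may assume that $n$ is large and $R\le n^{1/4}$. We first show that, whenever time $l\le T-2$ is counted,
$$\mathbb E_l\big[\delta_l^2/\hat\Delta_l+\delta_{l+1}^2/\hat\Delta_{l+1}\big]\ge c.\tag{18}$$

Suppose $\Delta_l\ne0$. Then $|B'_{l+1}-B_{l+1}|$ has conditional mean at least $c\hat\Delta_l$ and is at most $C\hat\Delta_l$. So $\Delta_{l+1}\ne0$ with probability at least $c$, and (18) follows from Lemma 1(c).

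Suppose $\Delta_l=0$. The dividers then belong to different replicas, and $0<B_{l+1}<N$ with probability at least $c$. If they separate at this step, $\delta_l^2\ge c$. Otherwise, condition on $\mathcal G_{l+1}$ and put $b=B_{l+1}$ and $S=S_{l+1}(b)$.

Regard $S$ as a function of the potential of one particle of generation $l+1$, namely particle $1$ if $b\le N/2$ and particle $N$ otherwise. Its first derivative has modulus in $[c,C]$, and its second derivative is $O(1/N)$. By (I) and (A2), the conditional mean of $e^{2\pi\mathrm iS}$ has modulus at most $1-c$. So $\operatorname{dist}(S,\mathbb Z)$ has conditional mean at least $c$. By (1), the two replicas round $S$ differently with probability at least $c\operatorname{dist}(S,\mathbb Z)$. This proves (18).

Let $\phi_R$ be the even function with $\phi_R(0)=\phi_R'(0)=0$ and $\phi_R''(x)=\mathbf 1\{|x|\le R\}/\hat x$. By (4), we can choose $R'=CR$ so that $|\Delta_l|\le R$ implies $|\Delta_{l+1}|,|\Delta_{l+2}|\le R'$. Put
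$$\psi=\phi_{R'}-\vartheta\,\phi_{\sqrt n},\qquad\vartheta=\frac{\log(1+R')}{\log(1+\sqrt n)}.$$
Then $\psi'$ vanishes outside $[-\sqrt n,\sqrt n]$, and $|\psi'|\le C\log n$. Expand the increments of $\psi(\Delta_l)$ to first order and sum them. By Lemma 1(a), the endpoint terms and the linear terms have total mean $O(\sqrt n\log n)$.

The remainders of $\phi_{R'}$ are non-negative. By (4) and (18), their total mean is at least $c$ times the required count, minus $C$.

Each remainder of $\phi_{\sqrt n}$ has conditional mean at most $C$. This is clear when $|\Delta_l|\le C_0$. Otherwise $\Delta$ does not change sign, and the remainder is at most $\delta_l^2/\hat\Delta_l$.

The expected count is therefore at most $C\vartheta n+C\sqrt n\log n$. ∎

**Lemma 4.** *For every $\varepsilon>0$ there are $K$, $R$ and $C_\varepsilon$, independent of $N$, $T$ and $k$, such that for any pair of dividers present in generation $k-K$,*
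$$\mathbb E_{k-K}\,e_k\le\varepsilon\ \text{ on }\{|\Delta_{k-K}|\ge R\},\qquad\mathbb E_{k-K}[\hat\Delta_ke_k]\le\varepsilon\hat\Delta_{k-K}+C_\varepsilon.$$

*Proof.* The second bound follows from the first, after decreasing $\varepsilon$, because $e_k\le C$ and $\mathbb E_{k-K}|\Delta_k-\Delta_{k-K}|\le C_K\hat\Delta_{k-K}^{1/2}$.

By (4), dividers of different replicas that start together are within $C_K$ of each other after $K$ steps. We may therefore assume that both dividers belong to one replica.

Write $K=K_1+K_2$, $k_0=k-K$ and $k_1=k-K_2$. Let $I$ be the interval enclosed in generation $k_0$, and $I_l$ its descendants in generation $l$. All probabilities are conditional on $\mathcal F_{k_0}$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to $|I|\to\infty$ with $K_1,K_2$ fixed, and are uniform in everything else.

*Step 1: averages over single particles.* For bounded $f$, (I) gives
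$$\sum_{j\in I_{l+1}}f(X_{l+1}(j))=\bar g_l^{-1}\sum_{i\in I_l}(g_lM_lf)(X_l(i))+O_{\mathbb P}(|I|^{1/2}).$$
So the empirical law of $I_l$ follows the normalised Feynman–Kac flow, up to $o_{\mathbb P}(1)$ for each test function. Under (A1), any two such flows are within $C\varrho^n$ in total variation after $n$ steps, where $C$ and $\varrho<1$ depend only on $\gamma$ [Del04, Chapter 4].

Write $x\approx y$ if $|x-y|\le C_{K_2}\varrho^{K_1}+o_{\mathbb P}(1)$. For $k_1\le l\le k$ and $\|f\|_\infty\le C_{K_2}$, the averages of $f$ over $I_l$ and over $[N]$ are $\approx\eta_l(f)$. Put $n=|I_{k_1}|$. Then each of $\bar g_l$, $\bar h_k$, $|I_k|/n$ and $|\Delta_k|/n$ is $\approx1$.

*Step 2: offsets.* For $i\in I_{k_1}$, let $W_l^i$ be the word formed by its descendants in generation $l$. Its length is at most $C_{K_2}$. Let $u_l^i$ be the value of $S_l$ at the label just before this word. Suppose $F(w,u)$ is bounded, vanishes on the empty word, and is $1$-periodic and uniformly Lipschitz in $u$. We claim that
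$$\sum_iF(W_l^i,u_l^i)=\sum_i\int_0^1F(W_l^i,u)\,\mathrm du+o_{\mathbb P}(n).\tag{19}$$

By Fejér approximation, it suffices to treat $F(w,u)=f(w)e^{2\pi\mathrm iqu}$ for a fixed integer $q\ne0$. Condition on $\mathcal G_l$. The word boundaries are then known, and the letters are independent.

Group the non-empty words into consecutive blocks of $n'=\lceil n^{1/4}\rceil$, and factor the initial phase out of each block sum. Replace $\bar g_l$ by its conditional mean, at an $L^1$ cost of $O(n'^2/\sqrt N)$ per block. After this replacement, consider the mean of one term times the conjugate of another. By (I) and (A2), each letter lying between the two words contributes a factor of modulus at most $1-c_q<1$. So each block sum has second moment $O(n')$. The whole sum has mean modulus
$$O\big(n/\sqrt{n'}+nn'/\sqrt N+n'\big)=o(n),$$
which proves (19).

Given $\mathcal F_l$, the word $W_{l+1}^i$ has law $P_l^{u_l^i,\bar g_l}(W_l^i,\cdot)$. It is independent of all but boundedly many of the others, since dependence requires a shared stratum. Let $f$ be bounded by $C_{K_2}$ and vanish on the empty word. Chebyshev's inequality, Step 1 and (19) give
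$$\frac1n\sum_if(W_{l+1}^i)\approx\frac1n\sum_iP_lf(W_l^i).$$
Let $\tilde W$ be the word chain started in generation $k_1$ from one letter with law $\eta_{k_1}$. Iterating, and using Step 1 in generation $k_1$, yields
$$\frac1n\sum_if(W_k^i)\approx\mathbb Ef(\tilde W_k).\tag{20}$$

*Step 3: variances.* Split a word into consecutive subwords, and fix its offset. The variance of $Z_{k+1}$ for its offspring equals the sum of the variances for the subwords, up to $C$ times the number of non-empty subwords. Indeed, covariances arise only from strata containing a boundary between subwords. This constant $C$ does not depend on $K_2$.

Put $\tilde\sigma^2=\mathbb E(Z_{k+1}(\tilde W_{k+1})-Z_k(\tilde W_k))^2$ and $p_*=\mathbb P(\tilde W_k\ne\emptyset)$. By Lemma 2, $p_*\le C\log(2K_2)/K_2$.

First split $W_k$ according to ancestors in generation $k_1$. Each subword evolves by the kernels $P_l$, because its offset is uniform modulo one. The ancestors have mean measure $\eta_{k_1}$. Hence $\sigma_k^2=\tilde\sigma^2+O(p_*)$.

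Next split $I_k$ into the words $W_k^i$. In the notation of Lemma 1, the conditional variance of $\sum_{j\in I_{k+1}}H_j$ is $\kappa^2V(\mathcal S)+O(1)$. The variance for a single word is Lipschitz in $(u,\bar g)$. Apply (19) and (20) to this variance, and apply (20) to the indicator of being non-empty. We obtain
$$V(\mathcal S)/n\approx\tilde\sigma^2+O(p_*).$$
The same argument applies with $I=[N]$. By (16),
$$e_k\le Cp_*+C_{K_2}\varrho^{K_1}+o_{\mathbb P}(1).$$
Since $e_k\le C$, it remains to choose $K_2$, then $K_1$, and then $R$ large. ∎

The last lemma bounds the height of the ancestral tree. For multinomial resampling, compare the $O(N\log N)$ bound of [JMR15].

**Lemma 5.** *For every $\varepsilon>0$ there is $t<\infty$ such that the following holds for all large $N$, whenever $k_0+\lceil tN\rceil\le T$. With probability at least $1-\varepsilon$, generation $k_0+\lceil tN\rceil$ has a single ancestor in generation $k_0$.*

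*Proof.* Let $A_n$ count the particles of generation $k_0$ with descendants $n$ generations later. Their families have total mass $N$. For $n\le N$, Lemma 2 and Jensen's inequality give
$$\mathbb E_{k_0+n}A_{2n}\le\frac{CN}n\log(2+nA_n/N).$$
So $x_n=n\,\mathbb EA_n/N$ satisfies $x_1\le1$ and $x_{2n}\le C\log(2+x_n)$. It is therefore bounded along powers of two up to $N$. Since $A_n$ is non-increasing, $\mathbb EA_N\le C$.

Follow one of the $A_N-1$ dividers that separate these families, and let $Ny_k$ be its position. Pair it with the divider at $0$. By Lemma 1,
$$\mathbb E_k[y_{k+1}(1-y_{k+1})]=(1-\sigma_k^2/N)\,y_k(1-y_k)+O(\hat\Delta_ke_k/N^2).$$
Fix an integer $s$. Lemmas 1(c) and 4 show that after $sN$ steps, $\mathbb E[y(1-y)]\le e^{-cs}+o(1)$, uniformly in the starting configuration.

Now apply Lemma 2, for another $N$ steps, to the lighter side of the divider. Since $x\log(2+1/x)\le C\sqrt x$ on $(0,1]$, the divider fails to reach $0$ or $N$ with probability at most $Ce^{-cs/2}+o(1)$, where $C$ does not depend on $s$. A union bound over the $A_N-1$ dividers proves the claim, with $t=s+2$ and $s$ large. ∎
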